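\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\gap}{gap}
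\DeclareMathOperator*{\argmin}{arg\,min}

\title{Losses That Satisfy the Cover--Hart Bound Are\\ Squared Distances up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the losses under which the one-nearest-neighbor rule has asymptotic risk at most twice the Bayes risk. Gneiting (2012) asked whether every such loss is the sum of a metric and a squared Euclidean distance between label codes. With $K$ classes, we show that this holds exactly when $K\le 3$, and that in general it holds up to a multiplicative factor whose worst case is $\Theta(\log K)$. The upper bound is attained by a label encoding in $O(\log K)$ dimensions, and it improves the factor $O(\log^2K)$ given by Bourgain's theorem. The same proof embeds every $K$-point subset of a space of Markov type 2 into Hilbert space with distortion $O(\sqrt{\log K})$.
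\end{abstract}

\section{Introduction}

The bound of \citet{cover1967} is one of the basic guarantees of learning theory: predicting the label of the nearest training example costs, in the limit, at most twice the Bayes risk. It was proved for the zero-one loss. In many applications the labels are angles, poses or sets of objects, and some mistakes cost far more than others. It is therefore important to know which losses share this guarantee.

\citet{gneiting2012} showed that these losses form a convex cone containing all metrics and all negative definite kernels. The latter are the losses $\norm{\bfu_a-\bfu_b}^2$ obtained by encoding each label $a$ as a vector $\bfu_a$. He asked whether the two families generate the whole cone.

We answer this question and determine the order of the discrepancy. The answer is negative as soon as there are four classes. With $K$ classes, a loss in the cone can differ from every sum of a metric and a negative definite kernel by a factor of order $\log K$. Our main result is that it never differs by more: \emph{every} loss with the Cover--Hart guarantee is within a factor $O(\log K)$ of the squared distance of a label encoding.

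\section{Related works}

\subsection{Nearest neighbor bounds for general losses}
\citet{cover1968} extended the factor of two to metric losses and to squared error, and \citet{gneiting2012} introduced the cone studied here. The inequality defining this cone also appears in metric geometry. Squared distances in Alexandrov spaces of nonnegative curvature satisfy it \citep{lang1997,sturm1999}, and so do suitable powers of $L_p$ norms \citep{williams1978}. Once this connection is noticed, a bare counterexample to Gneiting's question is easy to find. Our main contribution is the sharp order of approximation, and in particular the upper bound.

\subsection{Label encodings}
Reducing multiclass prediction to the prediction of a code goes back at least to \citet{dietterich1995}. The simplex code \citep{mroueh2012} represents the zero-one loss exactly as a squared distance. \citet{ciliberto2016} give consistent least-squares surrogates for general losses, using up to $K$ outputs. Our codes are built from label propagation \citep{zhou2004}, run on the set of classes itself.

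\subsection{Metric embeddings and Markov type}
Every $K$-point metric embeds into Hilbert space with distortion $O(\log K)$ \citep{bourgain1985}. Applied to the square root of a Cover--Hart loss, this gives an encoding with factor $O(\log^2K)$. We know of no better earlier bound for these losses.

Markov type was introduced by \citet{ball1992}. Markov type 2 holds in $L_p$ for $2\le p<\infty$ \citep{npss2006}, and \citet{ohta2009} derived it from Sturm's inequality in nonnegative curvature. Our Lemma~\ref{lem:diffusion} is a continuous-time form of that implication. \citet{ann2018} asked whether Markov type forces an improvement of Bourgain's bound. For $L_p$ with $p>2$, \citet{naorren2025} obtained distortion $p^3(\log K)^{1/2+o(1)}$.

Our upper bound uses three known ideas. The first is the duality between embeddings and weighted quadratic inequalities \citep{llr1995}. The second is the control of distances between random-walk distributions by entropy \citep{erschler2010,bdky2015}. The third is the summation of logarithmic volume ratios over scales \citep{frt2004,klmn2005}. The new step is a fixed-point choice of the speed of the walk, which confines it from every starting point and makes the entropy estimate local. Our lower bound adapts the quotients by linear codes of \citet{khot2006}.

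\section{Setup and assumptions}
There are $K\ge2$ classes, indexed by $[K]\coloneqq\{1,\dots,K\}$. Norms are Euclidean, logarithms are natural, and sums over $a,b$ run over ordered pairs.

\subsection{Problem Setup}
A \emph{loss} is a function $L\colon[K]^2\to[0,\infty)$ with $L(a,a)=0$. Here $L(c,a)$ is the cost of predicting $c$ when the label is $a$. Let $(X,Y)$ consist of an input in a Euclidean space and a label, and let $\eta_a(X)\coloneqq\bbP(Y=a\mid X)$. The Bayes risk and the asymptotic one-nearest-neighbor risk \citep{cover1967,stone1977} are
\[
R^*=\bbE\min_{c}\sum_a\eta_a(X)L(c,a),
\qquad
R_{\mathrm{NN}}=\bbE\sum_{a,b}\eta_a(X)\eta_b(X)L(a,b).
\]

\paragraph{The generated cone.}
Let $\calG_K$ be the set of losses
\begin{equation}\label{eq:G}
G(a,b)=\rho(a,b)+\norm{\bfu_a-\bfu_b}^2,
\end{equation}
where $\rho$ is a pseudometric and $\bfu_1,\dots,\bfu_K$ lie in a Euclidean space. By \citet{schoenberg1938}, the second term ranges over all negative definite kernels with zero diagonal. We measure the distance of a loss from $\calG_K$ by
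\[
\gap(L)\coloneqq\inf\{D\ge1: L\le G\le DL\text{ entrywise for some }G\in\calG_K\}.
\]

\paragraph{Random walks on the classes.}
\emph{Weights} are numbers $w_{ab}=w_{ba}\ge0$ with $w_{aa}=0$, and \emph{masses} are numbers $\kappa_a>0$. The \emph{$(w,\kappa)$-walk} is the continuous-time Markov chain on $[K]$ that jumps from $a$ to $b$ at rate $w_{ab}/\kappa_a$. Its transition matrices satisfy $\kappa_aP_t(a,b)=\kappa_bP_t(b,a)$.

\subsection{Assumption on the loss}
\begin{assumption}[Cover--Hart inequality]\label{ass:ch}
For every probability vector $\mu$ on $[K]$ and every $c\in[K]$,
\begin{equation}\label{eq:ch}
\sum_{a,b}\mu_a\mu_bL(a,b)\le2\sum_a\mu_aL(c,a).
\end{equation}
\end{assumption}

\begin{remark}
Assumption~\ref{ass:ch} holds if and only if $R_{\mathrm{NN}}\le2R^*$ for every distribution. For one direction, apply \eqref{eq:ch} to $\mu=\eta(X)$. For the other, draw the label from $\mu$ independently of the input.
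\end{remark}

Let $\CH_K$ be the set of losses satisfying Assumption~\ref{ass:ch}. Then $\calG_K\subseteq\CH_K$. Indeed, pseudometrics satisfy \eqref{eq:ch} by the triangle inequality, and for i.i.d.\ random vectors $U,U'$ and a fixed vector $\bfu$,
\begin{equation}\label{eq:variance}
\bbE\norm{U-U'}^2=2\,\bbE\norm{U-\bbE U}^2\le2\,\bbE\norm{U-\bfu}^2.
\end{equation}
On $K$ classes, Gneiting's question is whether $\CH_K=\calG_K$. Its quantitative form asks for
\[
\Gamma(K)\coloneqq\sup_{L\in\CH_K}\gap(L).
\]

\section{Main results}
All proofs are in the appendices. We begin with the two consequences of Assumption~\ref{ass:ch} on which the upper bound rests.

\begin{lemma}[Metric structure]\label{lem:metric}
If $L\in\CH_K$, then $L$ is symmetric and $\sqrt L$ is a pseudometric.
\end{lemma}

\begin{lemma}[Diffusion bound]\label{lem:diffusion}
If $L\in\CH_K$, then every $(w,\kappa)$-walk satisfies
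\[
\sum_{a,b}\kappa_aP_t(a,b)L(a,b)\le t\sum_{a,b}w_{ab}L(a,b)\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{theorem}[Encoding]\label{thm:encoding}
There is a universal constant $C$ such that every $L\in\CH_K$ admits codes $\bfu_1,\dots,\bfu_K\in\bbR^m$, with $m\le C\log K$, satisfying
\[
L(a,b)\le\norm{\bfu_a-\bfu_b}^2\le C\log K\cdot L(a,b)\qquad\text{for all }a,b\in[K].
\]
\end{theorem}

By duality, it is enough to satisfy the upper inequality on average with respect to given weights $w$. At each distance scale we run a $(w,\kappa)$-walk and encode a class by the square root of the smoothed distribution of the walk's endpoint. Large masses keep the walk near its start, so that distant classes receive distant codes. Small masses make the codes vary slowly along $w$. Lemma~\ref{lem:diffusion} shows that one choice of masses does both. The cost of a scale is an entropy increment, and these increments sum to $O(\log K)$.

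The theorem yields a least-squares method with $O(\log K)$ outputs for every Cover--Hart loss.

\begin{corollary}[Nearest-code classification]\label{cor:ls}
Take the codes of Theorem~\ref{thm:encoding} and let $f^*(X)\coloneqq\bbE[\bfu_Y\mid X]$. For every measurable $\bbR^m$-valued $f$, the classifier $\hat c(X)\in\argmin_c\norm{f(X)-\bfu_c}$ satisfies
\[
\bbE L(\hat c(X),Y)\le4C\log K\cdot R^*+4\,\bbE\norm{f(X)-f^*(X)}^2.
\]
\end{corollary}

\subsection{Optimality and Gneiting's Question}
The hard examples are squared errors measured up to a symmetry. They include squared angular error and the squared matching loss between point sets of equal size. The next lemma is a special case of the Lang--Schroeder--Sturm inequality, for which we include a direct proof.

\begin{lemma}[Orbit losses]\label{lem:orbit}
Let $\mathcal S$ be a group of isometries of $\bbR^m$ and let $x_1,\dots,x_K\in\bbR^m$. Then $L(a,b)\coloneqq\inf_{s\in\mathcal S}\norm{x_a-sx_b}^2$ belongs to $\CH_K$.
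\end{lemma}

\begin{theorem}[Size of the gap]\label{thm:gap}
If $K\le3$, then $\CH_K=\calG_K$. If $K\ge4$, then $\Gamma(K)\ge2$, so $\CH_K\ne\calG_K$. For all sufficiently large $K$,
\[
\tfrac1{120}\log K\le\Gamma(K)\le C\log K.
\]
\end{theorem}

Thus the factor in Theorem~\ref{thm:encoding} has the optimal order, even if an arbitrary metric may be added to the encoding. The theorem also depends on the constant in \eqref{eq:ch} being exactly two. Any larger constant permits a polynomial gap.

\begin{proposition}[The factor two is critical]\label{prop:critical}
For $\varepsilon>0$, the loss $L(a,b)=|a-b|^{2+\varepsilon}$ on $[K]$ satisfies $R_{\mathrm{NN}}\le2^{1+\varepsilon}R^*$ for every distribution, and $\gap(L)\ge(K-1)^\varepsilon$.
\end{proposition}

\subsection{Spaces of Markov Type 2}
In a metric space of Markov type 2 with constant $M\ge1$, every stationary reversible Markov chain $(Z_n)$ on a finite subset satisfies
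\begin{equation}\label{eq:mt}
\bbE\,d(Z_0,Z_n)^2\le M^2n\,\bbE\,d(Z_0,Z_1)^2\qquad\text{for all }n\ge1.
\end{equation}
This property can replace Lemma~\ref{lem:diffusion} in the proof.

\begin{theorem}[Markov type]\label{thm:markov}
Every $K$-point metric space satisfying \eqref{eq:mt} embeds into Hilbert space with bi-Lipschitz distortion $O(M\sqrt{\log K})$.
\end{theorem}

\begin{remark}
This answers the question of \citet{ann2018} for Markov type 2. It gives distortion $O(\sqrt{\log K})$ in Alexandrov spaces of nonnegative curvature, which is optimal by the flat tori used for Theorem~\ref{thm:gap}. Since $L_p$ has $M\le4\sqrt{p-1}$ for $p\ge2$ \citep{npss2006}, it also gives distortion $O(\sqrt{p\log K})$ for $K$-point subsets of $L_p$.
\end{remark}

\section{Discussion, Limitations, and Future Work}
Metrics and label encodings do not account for all losses with the Cover--Hart guarantee. Encodings alone account for them up to a factor $\Theta(\log K)$, and adding metrics does not improve this order.

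We have not optimized the constants, and the constant in the upper bound is large. The proof uses a fixed-point theorem and is not an algorithm. For a given loss, however, an encoding with nearly the best factor can be found by semidefinite programming \citep{llr1995} and then randomly projected.

The lower bound concerns approximation of the loss matrix. It does not show that the factor $\log K$ in Corollary~\ref{cor:ls} is necessary for every surrogate with $O(\log K)$ outputs. Finding the best risk guarantee at that dimension remains open.

\appendix

\section{Proof of the Encoding Theorem}

\subsection{Consequences of the Cover--Hart Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
Let $a\ne b$, and let $\mu$ put mass $1-t$ on $a$ and mass $t$ on $b$, where $0<t<1$. With $c=a$, inequality \eqref{eq:ch} gives
\[
(1-t)\big(L(a,b)+L(b,a)\big)\le2L(a,b).
\]
Letting $t\to0$ yields $L(b,a)\le L(a,b)$, and exchanging $a$ and $b$ proves symmetry. For general $c$, inequality \eqref{eq:ch} now reads
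\[
L(a,b)\le\frac{L(c,a)}{t}+\frac{L(c,b)}{1-t}.
\]
The infimum of the right side over $t$ is $\big(\sqrt{L(c,a)}+\sqrt{L(c,b)}\big)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diffusion}]
Let $\ell(t)\coloneqq\sum_{a,b}\kappa_aP_t(a,b)L(a,b)$. By reversibility and \eqref{eq:ch} with $\mu=P_t(c,\cdot)$,
\[
\ell(2t)=\sum_c\kappa_c\sum_{a,b}P_t(c,a)P_t(c,b)L(a,b)\le2\ell(t).
\]
Hence $\ell(t)\le2^j\ell(2^{-j}t)$ for every $j\ge0$. Since $\ell(0)=0$, the right side tends to $t\ell'(0)=t\sum_{a,b}w_{ab}L(a,b)$.
\end{proof}

Through Lemma~\ref{lem:dual}, fix $M\ge1$ and a metric $d$ on $[K]$ such that every $(w,\kappa)$-walk satisfies
\begin{equation}\label{eq:diff}
\sum_{a,b}\kappa_aP_t(a,b)\,d(a,b)^2\le M^2t\sum_{a,b}w_{ab}\,d(a,b)^2\qquad\text{for all }t\ge0.
\end{equation}
Write $B(a,r)$ for the closed ball, $V(a,r)$ for its cardinality, and $B(A,r)\coloneqq\bigcup_{a\in A}B(a,r)$. For weights $w$ and a vector-valued map $f$ on $[K]$, put
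\[
g_w(a)\coloneqq\sum_bw_{ab}\,d(a,b)^2,
\qquad
\calE_w(f)\coloneqq\sum_{a,b}w_{ab}\norm{f(a)-f(b)}^2.
\]
The \emph{local growth} at scale $r>0$ is
\[
\theta_r(a)\coloneqq\sum_{j\ge0}2^{-j}\log\frac{V(a,2^{j+6}r)}{V(a,r)}\ge0.
\]
Since $V(a,r)$ equals $1$ for small $r$ and $K$ for large $r$, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{i\in\bbZ}\theta_{2^i}(a)=\sum_{j\ge0}2^{-j}(j+6)\log K=14\log K.
\end{equation}

\subsection{Choosing the Masses}\label{app:masses}
In this subsection and the next, fix $r>0$ and weights $w$ with $w_{ab}=0$ whenever $d(a,b)>r$. Let $(Z_t)$ be the $(w,\kappa)$-walk, with generator $Q$, and write $\bbP_a$ and $\bbE_a$ when it starts at $a$. Let $T$ be an independent exponential time of mean one. The transition matrix from $Z_0$ to $Z_T$ is
\[
\int_0^\infty e^{-t}P_t\,dt=(I-Q)^{-1}.
\]
Define the escape probability $\varphi_a(\kappa)\coloneqq\bbP_a\big(d(a,Z_T)>r\big)$.

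\begin{lemma}[Balanced masses]\label{lem:fixed}
For every $\delta>0$ there are masses $\kappa_a\ge\delta$ such that $\varphi_a(\kappa)\le\frac1{10}$ for all $a$, with equality on the set $S\coloneqq\{a:\kappa_a>\delta\}$.
\end{lemma}

\begin{proof}
Choose $\bar\kappa>\max\{\delta,\,10\max_a\sum_bw_{ab}\}$. Consider the map of $[\delta,\bar\kappa]^K$ to itself that replaces each $\kappa_a$ by the point of $[\delta,\bar\kappa]$ nearest to $\kappa_a+\varphi_a(\kappa)-\frac1{10}$. It is continuous because $(I-Q)^{-1}$ is continuous in $\kappa$. By Brouwer's theorem it has a fixed point $\kappa$.

At this point, $\varphi_a<\frac1{10}$ forces $\kappa_a=\delta$, and $\varphi_a>\frac1{10}$ forces $\kappa_a=\bar\kappa$. The second case is impossible. Escaping requires a jump before time $T$, so $\kappa_a=\bar\kappa$ implies $\varphi_a\le\sum_bw_{ab}/\bar\kappa<\frac1{10}$.
\end{proof}

We use these masses from now on. Let $\Delta\coloneqq\max_{t\le T}d(Z_0,Z_t)$.

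\begin{lemma}[Confinement]\label{lem:confine}
For every $a$ and every integer $j\ge1$, we have $\bbP_a\big(\Delta>(3j-1)r\big)\le9^{-j}$. Consequently $\bbE_a\Delta\le3r$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $d(a,Z_t)>2r$. Given $\tau<T$ and the path up to $\tau$, the walk restarts from $Z_\tau$, and $T-\tau$ is an independent exponential time of mean one. By Lemma~\ref{lem:fixed}, with conditional probability at least $\frac9{10}$ we then have $d(Z_\tau,Z_T)\le r$, and hence $d(a,Z_T)>r$. Therefore $\frac9{10}\bbP_a(\tau<T)\le\frac1{10}$, which is the case $j=1$.

Jumps have length at most $r$, so $d(a,Z_\tau)\le3r$. For $\Delta$ to exceed $(3j+2)r$, we need $\tau<T$, and the restarted walk must move farther than $(3j-1)r$. The tail bound follows by induction. Finally, $\bbE_a\Delta\le2r+3r\sum_{j\ge1}9^{-j}\le3r$.
\end{proof}

\begin{lemma}[Local mass bound]\label{lem:mass}
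Let $h\colon[K]\to[0,\infty)$ and $h^*(z)\coloneqq\max_{a\in B(z,5r)}h(a)$. Then
\[
\sum_{a\in S}\kappa_ah(a)\le\frac{24M^2}{r^2}\sum_zg_w(z)h^*(z).
\]
\end{lemma}

\begin{proof}
Fix $A\subseteq S$. Let $w'$ agree with $w$ on pairs having an endpoint in $B(A,5r)$, and vanish elsewhere. The $(w',\kappa)$-walk $Z'$ has the same rates as $Z$ out of every state in $B(A,5r)$. Starting from $a\in A$, we can therefore couple the walks so that they agree up to time $T$ on the event $\{\Delta\le5r\}$. By Lemmas~\ref{lem:fixed} and~\ref{lem:confine},
\[
\bbP_a\big(d(a,Z'_T)>r\big)\ge\tfrac1{10}-\tfrac1{81}\ge\tfrac1{12}.
\]
Apply \eqref{eq:diff} to $(w',\kappa)$ and integrate against $e^{-t}\,dt$. This gives
\[
\frac{r^2}{12}\sum_{a\in A}\kappa_a
\le\sum_a\kappa_a\,\bbE_a\,d(a,Z'_T)^2
\le M^2\sum_{a,b}w'_{ab}\,d(a,b)^2
\le2M^2\sum_{z\in B(A,5r)}g_w(z).
\]
Now take $A=S\cap\{h>\lambda\}$, for which $B(A,5r)\subseteq\{h^*>\lambda\}$, and integrate over $\lambda>0$.
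\end{proof}

\subsection{The Code at One Scale}
Let $p(a)$ be the uniform distribution on $B(a,6r)$, viewed as a vector in $\bbR^K$. Define
\[
q(a)\coloneqq\bbE_a\,p(Z_T),
\qquad
f(a)\coloneqq\big(\sqrt{q_c(a)}\big)_{c\in[K]}.
\]
Thus $q(a)$ is the law of a class drawn uniformly from $B(Z_T,6r)$ when $Z_0=a$, and $f(a)$ is a unit vector with nonnegative entries. Let $H$ denote Shannon entropy.

\begin{lemma}[Energy and entropy]\label{lem:entropy}
We have $2\,\calE_w(f)\le\sum_a\kappa_a\big(H(q(a))-\log V(a,6r)\big)$.
\end{lemma}

\begin{proof}
Fix a coordinate $c$. The identity $(I-Q)q_c=p_c$ reads
\[
\sum_bw_{ab}\big(q_c(a)-q_c(b)\big)=\kappa_a\big(p_c(a)-q_c(a)\big).
\]
On each connected component of the graph $\{w_{ab}>0\}$, either $q_c$ is everywhere positive, or $q_c$ and $p_c$ both vanish. We omit components of the second kind, which contribute nothing to the energy. Multiplying by $\log q_c(a)$, summing over $a$ and using the symmetry of $w$ gives
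\[
\frac12\sum_{a,b}w_{ab}\big(q_c(a)-q_c(b)\big)\log\frac{q_c(a)}{q_c(b)}
=\sum_a\kappa_a\big(p_c(a)-q_c(a)\big)\log q_c(a).
\]
For $s,t>0$, the Cauchy--Schwarz inequality applied to $\int_t^sx^{-1/2}\,dx$ gives $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$. After summing over $c$, the left side is therefore at least $2\,\calE_w(f)$. On the right side, $-\sum_cq_c(a)\log q_c(a)=H(q(a))$, and Gibbs' inequality gives
\[
\sum_cp_c(a)\log q_c(a)\le\sum_cp_c(a)\log p_c(a)=-\log V(a,6r).\qedhere
\]
\end{proof}

\begin{lemma}[Single-scale code]\label{lem:scale}
If $\delta$ is small enough, then
\begin{enumerate}
\item[(i)] $\ip{f(a)}{f(b)}^2\le\frac25$ whenever $d(a,b)>14r$;
\item[(ii)] $r^2\calE_w(f)\le13M^2\sum_zg_w(z)\big(\log4+\theta_r(z)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:fixed}, $q(a)$ gives mass at least $\frac9{10}$ to $B(a,7r)$, and likewise for $b$. The two balls are disjoint. Applying Cauchy--Schwarz on $B(a,7r)$ and on its complement gives $0\le\ip{f(a)}{f(b)}\le2/\sqrt{10}$.

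(ii) We may assume $w\ne0$. Fix $a$ and let $W$ have law $q(a)$. Lemma~\ref{lem:confine} gives $\bbE\,d(a,W)\le9r$. Let $J$ be the least integer $j\ge0$ with $d(a,W)\le2^{j+5}r$. By Markov's inequality, $\bbP(J\ge j)\le2^{-j}$ for every $j\ge0$, so $\bbE J\le1$. Gibbs' inequality against the distribution $(2^{-j-1})_{j\ge0}$ then gives $H(J)\le(1+\bbE J)\log2\le\log4$. Since
\[
H(W)\le H(J)+\sum_{j\ge0}\bbP(J=j)\log V(a,2^{j+5}r),
\]
we obtain
\[
H(q(a))-\log V(a,6r)\le h(a)\coloneqq\log4+\sum_{j\ge0}2^{-j}\log\frac{V(a,2^{j+5}r)}{V(a,6r)}.
\]
If $d(a,z)\le5r$, then $B(z,r)\subseteq B(a,6r)$ and $B(a,2^{j+5}r)\subseteq B(z,2^{j+6}r)$. Hence $h^*(z)\le\log4+\theta_r(z)$.

In Lemma~\ref{lem:entropy}, bound the terms with $a\in S$ using Lemma~\ref{lem:mass}. Each remaining term has $\kappa_a=\delta$ and is at most $\delta\log K$. Therefore
\[
2\,\calE_w(f)\le\frac{24M^2}{r^2}\sum_zg_w(z)\big(\log4+\theta_r(z)\big)+\delta K\log K.
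\]
The sum is positive and does not depend on $\delta$, so (ii) holds for small $\delta$.
\end{proof}

\subsection{Summing over Scales}
The term $\log4$ in Lemma~\ref{lem:scale} cannot be paid at every scale. We therefore use a scale only near classes where the volume at least doubles.

\begin{lemma}[Average guarantee]\label{lem:average}
For arbitrary weights $w$, there is a map $F$ from $[K]$ to a Euclidean space such that
\[
\norm{F(a)-F(b)}^2\ge\frac{d(a,b)^2}{2000}\quad\text{for all }a,b,
\qquad
\calE_w(F)\le760M^2\log K\sum_{a,b}w_{ab}\,d(a,b)^2.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} For $r\in\{2^i:i\in\bbZ\}$, let
\[
I_r\coloneqq\{a:V(a,35r)\ge2V(a,3r)\}.
\]
Only finitely many of these sets are nonempty, and we use only those scales. Put
\[
\psi_r(a)\coloneqq\max\{0,\,1-d(a,I_r)/r\}.
\]
Let $w^r_{ab}\coloneqq w_{ab}$ if $d(a,b)\le r$ and $\psi_r(a)+\psi_r(b)>0$, and let $w^r_{ab}\coloneqq0$ otherwise. Let $f_r$ be the map of Lemma~\ref{lem:scale} for the scale $r$ and the weights $w^r$. Define
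\[
F_r(a)\coloneqq r\,\psi_r(a)f_r(a),\qquad F\coloneqq\bigoplus_rF_r.
\]

\emph{Separation.} For $a\ne b$, choose the dyadic $r$ with $16r\le d(a,b)<32r$. By symmetry, assume $V(a,3r)\le V(b,3r)$. The balls $B(a,3r)$ and $B(b,3r)$ are disjoint subsets of $B(a,35r)$. Hence $a\in I_r$ and $\psi_r(a)=1$. The squared distance from the unit vector $f_r(a)$ to the line spanned by $f_r(b)$ is $1-\ip{f_r(a)}{f_r(b)}^2$. By Lemma~\ref{lem:scale}(i),
\[
\norm{F_r(a)-F_r(b)}^2\ge\tfrac35r^2\ge d(a,b)^2/2000.
\]

\emph{Scales below the distance.} The vectors $F_r(a)$ have nonnegative entries and norm at most $r$. Thus
\begin{equation}\label{eq:small}
\sum_{r<d(a,b)}\norm{F_r(a)-F_r(b)}^2\le\sum_{r<d(a,b)}2r^2\le\tfrac83\,d(a,b)^2.
\end{equation}

\emph{The remaining scales.} At scale $r$, the pairs with $d(a,b)\le r$ contribute exactly $\calE_{w^r}(F_r)$ to $\calE_w(F)$. Since $r\psi_r$ is $1$-Lipschitz and $0\le\psi_r\le1$,
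\[
\norm{F_r(a)-F_r(b)}^2\le2d(a,b)^2+2r^2\norm{f_r(a)-f_r(b)}^2.
\]
Lemma~\ref{lem:scale}(ii) now gives
\[
\calE_{w^r}(F_r)\le\sum_zg_{w^r}(z)\Big(2+26M^2\big(\log4+\theta_r(z)\big)\Big).
\]
If $g_{w^r}(z)>0$, then $d(z,a)\le2r$ for some $a\in I_r$, and so
\[
V(z,64r)\ge V(a,35r)\ge2V(a,3r)\ge2V(z,r).
\]
For such $z$ we have $\theta_r(z)\ge\log4>1$. Since $g_{w^r}\le g_w$, it follows that
\[
\calE_{w^r}(F_r)\le54M^2\sum_zg_w(z)\,\theta_r(z).
\]
Summing over $r$ with \eqref{eq:telescope} and adding the contribution of \eqref{eq:small} yields
\[
\calE_w(F)\le\big(756M^2\log K+\tfrac83\big)\sum_zg_w(z).
\]
Finally, $\frac83\le4\log2\le4M^2\log K$.
\end{proof}

\begin{lemma}[Guarantee for all pairs]\label{lem:dual}
There is a map $F$ from $[K]$ to a Euclidean space such that, for a universal constant $C_0$,
\[
d(a,b)^2\le\norm{F(a)-F(b)}^2\le C_0M^2\log K\cdot d(a,b)^2\qquad\text{for all }a,b.
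\]
\end{lemma}

\begin{proof}
Put $D\coloneqq2000\cdot760M^2\log K$. Let $\mathcal Z$ be the set of vectors
\[
z=\big(\norm{F(a)-F(b)}^2/d(a,b)^2\big)_{a<b}
\]
that arise from Euclidean-valued maps $F$ and have all entries at least one. This set is convex, as the map $\sqrt\lambda\,F\oplus\sqrt{1-\lambda}\,F'$ shows. Let $\nu$ be a probability vector on the pairs $a<b$. Applying Lemma~\ref{lem:average} with $w_{ab}=w_{ba}=\nu_{ab}/d(a,b)^2$ and rescaling $F$ gives $z\in\mathcal Z$ with $\ip{\nu}{z}\le D$.

Suppose that $\mathcal Z$ is disjoint from the open convex set $O\coloneqq\{z:\max_{a<b}z_{ab}<2D\}$. Then some $\nu\ne0$ satisfies $\ip{\nu}{z}\ge\ip{\nu}{z'}$ for all $z\in\mathcal Z$ and $z'\in O$. Every coordinate is unbounded below on $O$, so $\nu\ge0$, and we may normalize it to a probability vector. Then $\ip{\nu}{z}\ge2D$ on all of $\mathcal Z$, a contradiction. Hence $\mathcal Z$ meets $O$, which proves the lemma.
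\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encoding}]
By Lemma~\ref{lem:metric}, $d\coloneqq\sqrt L$ is a pseudometric. Classes at distance zero have identical rows in $L$. We give them the same code and keep one representative of each such group. The restricted loss still satisfies \eqref{eq:ch}. If one class remains, there is nothing to prove. Otherwise $d$ is a metric, and Lemma~\ref{lem:diffusion} gives \eqref{eq:diff} with $M=1$. Apply Lemma~\ref{lem:dual}, and then reduce the dimension by Lemma~\ref{lem:jl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $\ell(t)$ be the left side of \eqref{eq:diff}. Apply \eqref{eq:mt} to the chain with transition matrix $P_{t/n}$ and stationary law proportional to $\kappa$. This gives $\ell(t)\le M^2n\,\ell(t/n)$. Letting $n\to\infty$ proves \eqref{eq:diff}, and Lemma~\ref{lem:dual} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
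By the choice of $\hat c$ and the triangle inequality,
\[
L(\hat c(X),Y)\le\norm{\bfu_{\hat c(X)}-\bfu_Y}^2\le4\norm{f(X)-\bfu_Y}^2.
\]
Moreover, $\bbE\norm{f(X)-\bfu_Y}^2=\bbE\norm{f(X)-f^*(X)}^2+\bbE\norm{f^*(X)-\bfu_Y}^2$. Let $c^*$ be a Bayes classifier. The conditional mean minimizes squared error, so the last term is at most $\bbE\norm{\bfu_{c^*(X)}-\bfu_Y}^2\le C\log K\cdot R^*$.
\end{proof}

\section{Lower Bounds and Gneiting's Question}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Fix $\mu$, $c$ and $\varepsilon>0$. For each $a$, choose $y_a$ in the orbit of $x_a$ with $\norm{x_c-y_a}^2\le L(c,a)+\varepsilon$. Since $\mathcal S$ is a group of isometries, $L(a,b)\le\norm{y_a-y_b}^2$. By \eqref{eq:variance},
\[
\sum_{a,b}\mu_a\mu_bL(a,b)\le2\sum_a\mu_a\norm{y_a-x_c}^2\le2\sum_a\mu_aL(c,a)+2\varepsilon.
\]
Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
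The upper bound on $\Gamma(K)$ follows from Theorem~\ref{thm:encoding}.

\emph{At most three classes.} Every pseudometric on three points embeds isometrically in the plane. By Lemma~\ref{lem:metric}, every $L\in\CH_K$ therefore has the form \eqref{eq:G} with $\rho=0$.

\emph{At least four classes.} Take $K$ points of the circle $\bbR/4\bbZ$, including $0,1,2,3$. Let $L$ be the squared arc length, which lies in $\CH_K$ by Lemma~\ref{lem:orbit}. Every $G\in\calG_K$ satisfies
\[
G(0,2)+G(1,3)\le G(0,1)+G(1,2)+G(2,3)+G(3,0).
\]
For a pseudometric, each diagonal is at most half the perimeter. For an encoding, the right side minus the left side equals $\norm{\bfu_0-\bfu_1+\bfu_2-\bfu_3}^2$. Thus $L\le G\le DL$ implies $8\le4D$.

\emph{Many classes.} Let $m$ be the largest integer with $m^22^m\le K$. For large $K$ we have $m\ge\log K$. Take the code $\calC\subseteq\bbF_2^m$ of Lemma~\ref{lem:code} and the lattice
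\[
\Lambda\coloneqq\{z\in\bbZ^m:z\bmod2\in\calC\}\supseteq2\bbZ^m.
\]
As classes, take the images in $\bbR^m/\Lambda$ of the points $z+(j/m)\bfe_i$, where $z\in\bbZ^m$, $i\in[m]$ and $j\in\{0,\dots,m-1\}$. There are at most $m^22^m$ images, and we add arbitrary points of the torus to reach $K$. By Lemma~\ref{lem:orbit}, the loss
\[
L(x,y)\coloneqq\min_{\lambda\in\Lambda}\norm{x-y-\lambda}^2
\]
lies in $\CH_K$. Suppose that $L\le G\le DL$, with $G$ as in \eqref{eq:G}. Let $Z,Z'$ be independent and uniform on $\{0,1\}^m$. We compare the expectations of the three terms at $(Z,Z')$.

First, $L(Z,Z')$ is the Hamming distance from $(Z-Z')\bmod2$ to $\calC$. Lemma~\ref{lem:code} gives
\[
\bbE L(Z,Z')\ge m/20.
\]

Second, any two points of $\{0,1\}^m$ are joined through the classes by at most $m^2$ steps of length $1/m$. Each step has $\rho\le G\le D/m^2$. Hence $\rho(Z,Z')\le D$.

Third, $z\mapsto\bfu_z$ is a function on $\bbF_2^m$ that is invariant under translation by $\calC$. Its Fourier coefficients $\hat\bfu(s)\coloneqq\bbE[(-1)^{s\cdot Z}\bfu_Z]$ therefore vanish outside $\calC^\perp$. Every nonzero $s\in\calC^\perp$ has Hamming weight $|s|>m/10$. By Parseval's identity,
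\begin{align*}
\bbE\norm{\bfu_Z-\bfu_{Z'}}^2
&=2\sum_{s\ne0}\norm{\hat\bfu(s)}^2
\le\frac{20}{m}\sum_s|s|\,\norm{\hat\bfu(s)}^2\\
&=\frac5m\sum_{i=1}^m\bbE\norm{\bfu_Z-\bfu_{Z+\bfe_i}}^2\le5D,
\end{align*}
where the last step uses $L(z,z+\bfe_i)\le1$.

Together these give $m/20\le\bbE\,G(Z,Z')\le6D$. Hence $D\ge(\log K)/120$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
The first claim is an interpolation argument in the manner of \citet{williams1978}. Fix $\mu$ and put $s\coloneqq2+\varepsilon$. Consider the operator that sends a function $h$ to the function $(a,b)\mapsto h(a)-h(b)$. Its norm from $L_2(\mu)$ to $L_2(\mu\otimes\mu)$ is at most $\sqrt2$ by \eqref{eq:variance}, and its norm between the $L_\infty$ spaces is at most $2$. By the Riesz--Thorin theorem, its norm between the $L_s$ spaces is at most $2^{1-1/s}$. Taking $h(a)=a-c$ proves \eqref{eq:ch} with $2^{s-1}$ in place of $2$.

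If $L\le G\le DL$ with $G\in\calG_K$, then the triangle and Cauchy--Schwarz inequalities give
\[
(K-1)^{2+\varepsilon}\le G(1,K)\le(K-1)\sum_{a=1}^{K-1}G(a,a+1)\le(K-1)^2D.\qedhere
\]
\end{proof}

\section{Auxiliary Results}

\begin{lemma}[Dimension reduction: \citealp{jl1984}]\label{lem:jl}
For any $K\ge2$ points $x_1,\dots,x_K$ of a Euclidean space, there are points $y_1,\dots,y_K$ in dimension $O(\log K)$ such that
\[
\norm{x_a-x_b}^2\le\norm{y_a-y_b}^2\le2\norm{x_a-x_b}^2\qquad\text{for all }a,b.
\]
\end{lemma}

\begin{lemma}[Gilbert--Varshamov codes]\label{lem:code}
For all large $m$, there is a linear subspace $\calC\subseteq\bbF_2^m$ with the following properties. Every nonzero word of $\calC^\perp$ has weight greater than $m/10$, and at least half of the points of $\bbF_2^m$ are at Hamming distance greater than $m/10$ from $\calC$.
\end{lemma}

\begin{proof}
The binary entropy of $1/10$ is less than $0.47$ bits, so a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. Let $\calC$ be spanned by $\lfloor m/2\rfloor$ independent uniform vectors. A fixed nonzero word lies in $\calC^\perp$ with probability $2^{-\lfloor m/2\rfloor}$. By a union bound, some choice of $\calC$ has the first property when $m$ is large. At most $2^{m/2}\cdot2^{0.47m}$ points lie within distance $m/10$ of $\calC$, and this is at most $2^{m-1}$ for large $m$.
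\end{proof}

\end{document}
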